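# A Short Proof of the Excess MSE Bound for Pessimistic Data Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Wu et al. [1], which bounds the excess mean squared error (MSE) of a treatment effect estimator combining experimental and historical data. We give a one-paragraph proof. The idea is to bound the expected squared bias and the expected variance separately at the selected weight, and to bring in the competing weight only afterwards. The proof requires no joint coverage event, no union bound and no decomposition of the excess MSE. It also turns the remainder $O(\alpha B^2)$ into $5\alpha B^2$, and an example shows that the constant 5 is optimal.

## 1 Introduction

Historical control data can lower the variance of an A/B test, but they introduce bias when outcomes have shifted since the data were collected. Wu et al. [1] balance these effects with a covariate-dependent weight, chosen to minimize an upper confidence bound on the MSE. Their Theorem 1 compares the resulting estimator with that of any fixed weight, and it underlies all their oracle results.

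The difficulty in proving this theorem is that the confidence bounds occasionally fail, whereas the conclusion concerns an expectation over all samples. The original proof splits the excess MSE according to whether both confidence bounds hold. The competing weight then appears in both pieces, and its MSE must be controlled on the failure event.

This paper removes that split. We make two contributions.

**Methodologically**, we analyze the selected weight alone until the last step. The proof reduces to one observation, used twice: a random variable that never exceeds $c>0$, and is positive with probability at most $\alpha$, has mean at most $c\alpha$.

**Theoretically**, we obtain the theorem for arbitrary weight classes and base estimators, with the best possible constant. We also avoid two steps of the original proof that do not follow from its assumptions. Table 1 summarizes the comparison.

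Table 1: Ingredients of the two proofs.

| | [1, Appendix C.1] | This paper |
|---|---|---|
| Joint coverage event and union bound | Used | Not needed |
| Split of the excess MSE into two pieces | Used | Not needed |
| Bound on the competing weight's MSE | Used | Not needed |
| Removal of an indicator from a signed integrand | Used | Not needed |
| Remainder | $O(\alpha B^2)$ | $5\alpha B^2$ (optimal) |

## 2 Related work

The theorem and our proof draw on three lines of research.

**Data integration.** Li et al. [2] introduced pessimism for combining experimental and historical data with a constant weight. Wu et al. [1] let the weight depend on covariates and treated the variance pessimistically as well. The estimator and theorem studied here are theirs, and theirs is the only earlier proof we know of. Related tuning rules for off-policy evaluation appear in [3, 4].

**Pessimistic policy learning.** Optimizing a confidence bound is a standard approach to offline learning [5–7]. Its usual analysis bounds the true cost of the selected policy by its pessimistic cost, and the latter by the pessimistic cost of any competitor. Very short versions are given by Gabbianelli et al. [8] and Wan et al. [9]. We use the same comparison. Those two arguments give high-probability statements, so they do not need to account for the failure event.

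**Model selection.** The closest precedent for our treatment of failures is Lemma 2.1 of Lugosi and Wegkamp [10], which builds on Bartlett et al. [11]. Its proof applies the observation in Section 1 to a supremum over models with uniformly bounded losses. We borrow this device and apply it only at the selected weight, once to each component of the MSE. Hence we need neither the supremum nor uniform boundedness.

## 3 The pessimistic estimator

We first recall the weighted estimators of [1], and then the rule for selecting among them.

### 3.1 Weighted estimators

There are two independent datasets of i.i.d. context–action–reward triplets. The experimental triplets $(S^{(e)},A^{(e)},R^{(e)})$ have binary actions and mean reward function $r^{(e)}$. The historical triplets $(S^{(h)},0,R^{(h)})$ all receive the control and have mean reward function $r^{(h)}$. The target is the average treatment effect

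$$\mathrm{ATE}=\mathbb E[r^{(e)}(1,S^{(e)})-r^{(e)}(0,S^{(e)})].$$

As in [1, Section 4], each dataset is split in half. The first halves, denoted together by $\mathcal D_1$, are used to select a weight from a class $\mathcal W$ of $[0,1]$-valued functions of the context. The second halves, $\mathcal D_2$, give an estimator $\widehat{\mathrm{ATE}}(w)$ for each $w\in\mathcal W$. Its bias and variance, taken to be finite, are denoted by $\mathrm{bias}(w)$ and $\mathrm{Var}(w)$, so that

$$\mathrm{MSE}(\widehat{\mathrm{ATE}}(w))=\mathrm{bias}^2(w)+\mathrm{Var}(w). \tag{1}$$

The form of the estimator plays no role in the proof. Our examples use the doubly robust version [1, Eq. (10)],

$$
\begin{aligned}
\widehat{\mathrm{ATE}}(w)={}&\mathbb E_n\big[\psi_1-w(S^{(e)})\psi_0-\{1-w(S^{(e)})\}r^{(h)}(0,S^{(e)})\big]\\
&-\mathbb E_n\big[\{1-w(S^{(h)})\}\mu(S^{(h)})\{R^{(h)}-r^{(h)}(0,S^{(h)})\}\big].
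\end{aligned}\tag{2}
$$

Here $\mathbb E_n$ averages over the relevant part of $\mathcal D_2$, and $\mu$ is the ratio of the experimental to the historical context density. With $\pi$ denoting the propensity score,

$$\psi_a=r^{(e)}(a,S^{(e)})+\frac{\mathbb I(A^{(e)}=a)}{\pi(a\mid S^{(e)})}\{R^{(e)}-r^{(e)}(a,S^{(e)})\}.$$

### 3.2 Selecting the weight

From $\mathcal D_1$, one computes conservative estimates $\widehat{\mathrm{bias}}_U(w)$ and $\widehat{\mathrm{Var}}_U(w)\ge 0$. The selected weight $\widehat w$ is a measurable minimizer over $\mathcal W$ of

$$\widehat{\mathrm{MSE}}_U(w)=\widehat{\mathrm{bias}}_U^2(w)+\widehat{\mathrm{Var}}_U(w). \tag{3}$$

**Assumption 1** (Coverage probability). *For some $\alpha\in(0,1)$, each of the following events has probability at least $1-\alpha$:*

$$\{\widehat{\mathrm{bias}}_U(w)\ge|\mathrm{bias}(w)|\text{ for all }w\in\mathcal W\},\qquad \{\widehat{\mathrm{Var}}_U(w)\ge\mathrm{Var}(w)\text{ for all }w\in\mathcal W\}.$$

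Nonnegativity of the variance estimate is implicit in [1], whose Appendix B.4 constructs it from sample variances and nonnegative margins. We state it explicitly because the theorem is false if arbitrary negative values are allowed (Example 5.2). For completeness, Proposition 1 covers that case too.

## 4 The MSE bound and a comparison of proofs

We first state the theorem, and then compare its two proofs. Assumptions 1 and 2 are those of [1].

**Assumption 2** (ATE boundedness). *For some $B>0$, we have $|\mathrm{ATE}|\le B$ and $|\widehat{\mathrm{ATE}}(\widehat w)|\le B$ almost surely.*

**Theorem 1** (Theorem 1 of [1], with an explicit constant). *Suppose Assumptions 1 and 2 hold. Then, for every $w\in\mathcal W$,*

$$
\begin{aligned}
&\mathrm{MSE}(\widehat{\mathrm{ATE}}(\widehat w))-\mathrm{MSE}(\widehat{\mathrm{ATE}}(w))\\
&\qquad\le \mathbb E[\widehat{\mathrm{bias}}_U^2(w)-\mathrm{bias}^2(w)]+\mathbb E[\widehat{\mathrm{Var}}_U(w)-\mathrm{Var}(w)]+5\alpha B^2.
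\end{aligned}\tag{4}
$$

The proof is in Appendix A.1. By (1), the competing weight's MSE is subtracted on both sides of (4). The theorem therefore says exactly that

$$\mathrm{MSE}(\widehat{\mathrm{ATE}}(\widehat w))\le \mathbb E[\widehat{\mathrm{MSE}}_U(w)]+5\alpha B^2,$$

and nothing needs to be known about the true performance of $w$. The remainder has two sources: failure of the bias bound costs at most $4\alpha B^2$, and failure of the variance bound costs at most $\alpha B^2$. Example 5.1 shows that their sum cannot be reduced.

The original proof keeps the competing weight's MSE throughout, which leads to two additional steps.

- **Removing the indicator.** Let $C$ be the intersection of the two coverage events. Equation (25) of [1] bounds $\mathbb E[Z\,\mathbb I(C)]$ by $\mathbb E[Z]$, where $Z=\widehat{\mathrm{MSE}}_U(w)-\mathrm{MSE}(\widehat{\mathrm{ATE}}(w))$. Since $Z$ can be negative outside $C$, this step needs a correction term.
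- **Bounding the competitor.** The argument for Equation (26) of [1] asserts that every $w\in\mathcal W$ has MSE of order $B^2$. Assumption 2 restricts only the selected estimator.

Example 5.3 illustrates both points. Neither affects the truth of the theorem, and neither arises in our proof.

Finally, a bound of the same form holds for signed variance estimates if the objective is replaced by its positive part in the conclusion.

**Proposition 1** (Signed variance estimates). *Suppose Assumptions 1 and 2 hold, but allow $\widehat{\mathrm{Var}}_U$ to take any real values. Then, for every $w\in\mathcal W$,*

$$\mathrm{MSE}(\widehat{\mathrm{ATE}}(\widehat w))\le\mathbb E[\max\{\widehat{\mathrm{MSE}}_U(w),0\}]+8\alpha B^2.$$

## 5 Analytical examples

These examples support the remarks above and are not used in the proofs. They share one environment. Each dataset has two observations, contexts are uniform on $[0,1]$, and $\pi=1/2$. Rewards are noiseless, with

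$$r^{(e)}(1,\cdot)=B,\qquad r^{(e)}(0,\cdot)=0,\qquad r^{(h)}(0,\cdot)=b.$$

Let $T$ and $S$ be the experimental contexts in $\mathcal D_1$ and $\mathcal D_2$, respectively. Then $\mathrm{ATE}=B$, and (2) reduces to $\widehat{\mathrm{ATE}}(w)=B-b\{1-w(S)\}$.

Unless stated otherwise, $b=2B$, so Assumption 2 holds for any selection rule. Define $w_0\equiv0$, $w_1\equiv1$ and $w_2(s)=\mathbb I(s\le1/2)$. Their pairs $(\mathrm{bias}^2,\mathrm{Var})$ are $(4B^2,0)$, $(0,0)$ and $(B^2,B^2)$, respectively.

**Example 5.1 (Optimality of the constant).** Let $\alpha\le1/2$, $0<\eta<B^2$ and $\mathcal W=\{w_0,w_1,w_2\}$. Define the estimates by Table 2, taking $\widehat{\mathrm{bias}}_U\ge0$.

Table 2: The pairs $(\widehat{\mathrm{bias}}_U^2,\widehat{\mathrm{Var}}_U)$ and the resulting selection.

| Event | $w_0$ | $w_1$ | $w_2$ | $\widehat w$ | Conditional MSE |
|---|---|---|---|---|---|
| $T\le\alpha$ | $(0,0)$ | $(0,\eta)$ | $(B^2,B^2)$ | $w_0$ | $4B^2$ |
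| $\alpha<T\le2\alpha$ | $(4B^2,0)$ | $(0,B^2+\eta)$ | $(B^2,0)$ | $w_2$ | $2B^2$ |
| $T>2\alpha$ | $(4B^2,0)$ | $(0,\eta)$ | $(B^2,B^2)$ | $w_1$ | $0$ |

Bias coverage fails only in the first row and variance coverage only in the second, so Assumption 1 holds. For $w=w_1$, the left side of (4) is $6\alpha B^2$, while the two expectations on the right sum to $\alpha B^2+\eta$. The remainder must therefore be at least $5\alpha B^2-\eta$. Letting $\eta\to0$ shows that 5 is optimal.

**Example 5.2 (Negative variance estimates).** Take $\mathcal W=\{w_1\}$, $\widehat{\mathrm{bias}}_U=0$ and $\widehat{\mathrm{Var}}_U=-\alpha^{-1}B^2\,\mathbb I(T\le\alpha)$. Both assumptions hold. The left side of (4) is zero, and the two expectations sum to $-B^2$. No remainder of order $\alpha B^2$ suffices as $\alpha\to0$.

**Example 5.3 (The two avoided steps).** Take $\mathcal W=\{w_2\}$, $\widehat{\mathrm{bias}}_U=B$ and $\widehat{\mathrm{Var}}_U=B^2\,\mathbb I(T>\alpha)$. Both assumptions hold, but $\mathbb E[Z\,\mathbb I(C)]=0>-\alpha B^2=\mathbb E[Z]$.

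Next, take any $b\neq0$ and $\mathcal W=\{w_0,w_1\}$, and let the estimates equal the true absolute biases and variances. Then $\widehat w=w_1$ and both assumptions hold, yet the MSE at $w_0$ is $b^2$, which can be arbitrarily large.

## Discussion

The excess MSE bound of [1] follows from two expectation bounds at the selected weight and one use of its minimality. Treating bias and variance separately removes the union bound and also yields the optimal constant. Since (4) implies the original inequality, it can replace that inequality wherever it is used in [1].

# Appendix

## A Proofs of the Theorem and Proposition

### A.1 Proof of Theorem 1

*Proof.* By sample splitting, the conditional bias and variance of $\widehat{\mathrm{ATE}}(\widehat w)$ given $\mathcal D_1$ are $\mathrm{bias}(\widehat w)$ and $\mathrm{Var}(\widehat w)$. Since a variance is at most the second moment, Assumption 2 gives, almost surely,

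$$\mathrm{bias}^2(\widehat w)\le4B^2,\qquad \mathrm{Var}(\widehat w)\le B^2.$$

The differences $\mathrm{bias}^2(\widehat w)-\widehat{\mathrm{bias}}_U^2(\widehat w)$ and $\mathrm{Var}(\widehat w)-\widehat{\mathrm{Var}}_U(\widehat w)$ obey the same upper bounds, because the subtracted terms are nonnegative. By Assumption 1, each is positive with probability at most $\alpha$. Their means are therefore at most $4\alpha B^2$ and $\alpha B^2$. As $\widehat w$ minimizes (3),

$$
\begin{aligned}
\mathrm{MSE}(\widehat{\mathrm{ATE}}(\widehat w))&=\mathbb E[\mathrm{bias}^2(\widehat w)+\mathrm{Var}(\widehat w)]\\
&\le\mathbb E[\widehat{\mathrm{MSE}}_U(\widehat w)]+5\alpha B^2\le\mathbb E[\widehat{\mathrm{MSE}}_U(w)]+5\alpha B^2.
\end{aligned}
$$

Subtracting (1) gives (4). $\square$

### A.2 Proof of Proposition 1

*Proof.* Let $F$ be the event that at least one coverage event in Assumption 1 fails, so that $\mathbb P(F)\le2\alpha$. Let $M=\mathrm{bias}^2(\widehat w)+\mathrm{Var}(\widehat w)$, the conditional MSE given $\mathcal D_1$. Assumption 2 gives $M\le4B^2$ almost surely. Outside $F$, we have $M\le\widehat{\mathrm{MSE}}_U(\widehat w)\le\widehat{\mathrm{MSE}}_U(w)$. Hence

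$$M\le\max\{\widehat{\mathrm{MSE}}_U(w),0\}+4B^2\,\mathbb I(F),$$

and taking expectations proves the claim. $\square$

## B Limitation

Like the original theorem, Theorem 1 relies on sample splitting and takes the coverage probabilities as given. The constant 5 is optimal over all procedures satisfying the assumptions, but particular confidence bounds may admit a smaller remainder. We do not revisit the scenario-specific calculations in Corollaries 1–4 of [1].
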